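# Dissipative Control of Linear Time-Delay Systems with Arbitrarily Short Memory: A Sharp Threshold and the Growth of the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

State feedback for a linear system with delays up to $r$ is usually either memoryless or allowed to read the state over all of $[t-r,t]$. We ask what is lost if it reads only $[t-h,t]$, with $h>0$ arbitrarily small. We consider retarded systems with finitely many pointwise delays and square-integrable distributed delays. If the input is undelayed and the input matrix is nonzero, we prove that the infimal $\mathcal L^2$ gain $\gamma_h$ satisfies $\gamma_\star\le\gamma_h\le\max\{\gamma_\star,\mu\}$. Here $\gamma_\star$ is the infimum over linear dynamic controllers, and $\mu$ is an explicit number that depends only on the matrices multiplying the control and the disturbance. The threshold $\mu$ is sharp, and it vanishes if one actuated direction is out of reach of the disturbance. Under a condition on a single input direction, short memory also suffices in the presence of input delays and for any quadratic supply rate that is concave in the output. For the standard problem with undelayed input, nonsingular weights and a disturbance acting in every direction, we determine $\lim_{h\downarrow0}\gamma_h$ exactly. Finally, let the plant be stabilizable, but not by a memoryless gain, with an undelayed injective input matrix. We show that the least feedback gain compatible with a uniformly bounded closed-loop response has exact order $h^{-\kappa}$, where $\kappa$ is the least order of a stabilizing derivative feedback.

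## 1. Introduction and Review

The state of a time-delay system (TDS) with largest delay $r$ is a function on $[-r,0]$. Feng, Zheng, Wang and Xiao [1] use their Kronecker-Seuret decomposition (KSD) to compute two kinds of dissipative controllers for a very general linear TDS. The first is a memoryless gain. The second, available when the input is undelayed, has pointwise and distributed delays (DDs) spread over all of $[-r,0]$, and it performs better in their experiments. This comparison raises a question: *how much of the past does the controller have to read?* Four lines of work bear on it.

**Full Memory:** A stabilizable retarded system with undelayed input can be stabilized by a functional of its whole state [3], and input delays can be handled by also storing past inputs [4]. The $\mathcal H^\infty$ state feedback obtained from operator Riccati equations [5] likewise reads the entire delay interval.

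**Dynamic Compensators:** Stabilizing controllers can be approximated by finite-dimensional compensators [6, 7]. These have an internal state and an impulse response of infinite length, so they lie outside the controller class of [1].

**Mismatched Memory:** Sufficient matrix inequalities are available for controllers whose delay only approximates that of the plant [8]. The certified performance deteriorates as the mismatch grows, but sufficient conditions cannot decide whether a loss is intrinsic.

**Artificial Delays:** For several classes of finite-dimensional plants, a stabilizing derivative feedback can be replaced by difference quotients [9–11]. Delayed outputs have recently been used for prescribed-time stabilization [12], and necessary conditions for stabilization by delayed outputs appear in [13]. This work is the closest in spirit to ours. It concerns the stabilization of ordinary differential equations, rather than optimal performance when the window is shorter than the state of the plant.

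In this paper we answer the question for the plant model of [1].

1. If one input direction satisfies a simple condition, every window $h>0$ achieves any strict dissipativity specification that a linear dynamic controller achieves (Theorem 1). The other inputs may be delayed arbitrarily.
2. For the $\mathcal L^2$ gain with undelayed input, nothing is lost above an explicit level $\mu$, and this level is sharp (Theorem 2).
3. Below $\mu$, in the standard problem, the limit $h\downarrow0$ gives exactly the performance of proportional-derivative (PD) feedback (Theorem 3).
4. For an undelayed injective input matrix and bounded closed-loop response, the necessary gain grows like an integer power of $1/h$, which we identify (Theorem 4).

We have not found these results in the literature. Our construction uses three known devices: rational approximation [6, 7], finite-memory deadbeat observers [14], and dynamic sliding surfaces that reproduce a nominal closed loop [15, 16]. The new points are that a single scalar surface lets the plant store the entire state of a compensator, and that the surface can be chosen to preserve dissipativity.

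Section 2 formulates the problem and Section 3 gives the construction. The main results are in Sections 4 and 5. Section 6 applies them to examples, including both examples of [1]. The longer proofs are in the appendices.

**Notation.** $\mathbb C_+$ is the *closed* right half-plane, and $X^+$ is the pseudoinverse of $X$. The space $\mathcal H$ consists of the matrix functions that are bounded and continuous on $\mathbb C_+$, analytic in its interior and real on the real axis. Its norm $\|\cdot\|_\infty$ is the supremum over $\mathbb C_+$, or equivalently over $i\mathbb R$. The subspace $\mathcal H_c$ consists of the functions with a limit as $|s|\to\infty$. It is a copy of the real disc algebra, so real polynomials in $1/(s+1)$ are dense in it, and the approximation can preserve the value at infinity.

## 2. Motivating Example and Problem Formulation

### 2.1. Motivating Example

Consider
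$$\dot x_1(t)=ax_1(t)+x_2(t-1)+w(t),\qquad \dot x_2(t)=u(t),\qquad a>2. \tag{1}$$
No memoryless gain stabilizes (1), as shown in Section 6.2. Its unstable mode is
$$x_1(t)+\int_{-1}^0e^{-a(\tau+1)}x_2(t+\tau)\,d\tau ,$$
which involves the whole content of the delay line. A controller that sees only $[t-h,t]$ appears to lack this information.

However, the disturbance does not act on $x_2$ directly. The controller can therefore shape $x_2$ so that a short piece of its trajectory encodes whatever has to be remembered. If the disturbance did act on $x_2$, the controller would first have to cancel it there. The threshold $\mu$ will be the cost of the cheapest such cancellation.

### 2.2. Open-Loop System and Controllers

In the frequency domain, the plant [1, Eq. (18)] is
$$\Delta(s)x=B(s)u+D_1w,\qquad z=C(s)x+E(s)u+D_2w,\qquad \Delta(s)=sI_n-A(s), \tag{2}$$
where $x,u,w$ have dimensions $n,p,q$. Here
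$$A(s)=\sum_{i=0}^\nu A_ie^{-sr_i}+\int_{-r}^0\widetilde A(\tau)e^{s\tau}d\tau,\qquad 0=r_0<\dots<r_\nu=r,\quad \widetilde A\in\mathcal L^2 .$$
The matrices $B,C,E$ have the same form, and all data are real. We say that the **input is undelayed** if $B\equiv B_0$ and $E\equiv E_0$. The plant is **stabilizable** if $\operatorname{rank}[\Delta(s)\ \ B(s)]=n$ on $\mathbb C_+$.

Let $\mathcal K_h$ be the set of transfer matrices $K(s)$ of the laws
$$u(t)=\sum_jK_jx(t-h_j)+\int_{-h}^0\widetilde K(\tau)x(t+\tau)\,d\tau, \tag{3}$$
with finitely many $h_j\in[0,h]$ and $\widetilde K\in\mathcal L^2$. We use the same symbol for matrices of other sizes. The controllers [1, Eq. (48)] belong to $\mathcal K_r$. Put
$$\Delta_K=\Delta-BK,\qquad \|K\|_{TV}=\sum_j\|K_j\|+\int_{-h}^0\|\widetilde K(\tau)\|\,d\tau .$$

Our benchmark is the larger class of **dynamic controllers**
$$u=K_x(s)x+K_u(s)u,\qquad K_x\in\mathcal H,\quad K_u\in\mathcal H_c,\quad K_u(\infty)=0. \tag{4}$$
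It contains every $\mathcal K_h$ and the predictor laws with distributed input memory. By coprime factorization, it also contains all proper rational compensators.

### 2.3. Criteria for Stability and Dissipativity

The controller (4) is **stabilizing** if
$$\mathcal D(s)=\begin{bmatrix}\Delta&-B\\-K_x&I-K_u\end{bmatrix} \tag{5}$$
is invertible on $\mathbb C_+$. For $K\in\mathcal K_h$ this means $\det\Delta_K\ne0$ on $\mathbb C_+$, which is equivalent to exponential stability of the retarded closed loop [2]. The closed-loop transfer matrix $T$ from $w$ to $z$ then lies in $\mathcal H_c$, with $T(\infty)=D_2$. For $u=Kx$ we denote it by $T_K$.

As in [1, Eq. (37)], a **supply rate** is a real quadratic form $\mathsf s(z,w)$ with $\mathsf s(z,0)\le0$. We extend it to a Hermitian form. Its polarization $\langle\cdot,\cdot\rangle$ is taken to be linear in the first argument.

**Definition 1.** A stabilizing controller is **strictly dissipative** if, for some $\epsilon>0$,
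$$\mathsf s(T(i\omega)w,w)\ge\epsilon|w|^2\qquad\text{for all }\omega\in\mathbb R,\ w\in\mathbb C^q. \tag{6}$$

By Parseval's identity, (6) says that $\int_0^\infty\mathsf s(z,w)\,dt\ge\epsilon\|w\|_2^2$ for zero initial data. The strict matrix inequalities of [1] imply this property.

Let $\gamma_h$ and $\gamma_\star$ be the infima of $\|T\|_\infty$ over the stabilizing controllers (3) and (4), respectively, with $\inf\emptyset=\infty$. Then $\|D_2\|\le\gamma_\star\le\gamma_h$, and $\gamma_h$ is nonincreasing in $h$.

## 3. Emulating a Compensator on a Short Window

Consider a finite-dimensional compensator with an auxiliary input $v$, and its closed-loop matrix:
$$\dot\xi=F\xi+Gx,\quad u=L_0x+L\xi+v,\qquad \mathcal M=\begin{bmatrix}\Delta-BL_0&-BL\\-G&sI-F\end{bmatrix}. \tag{7}$$
It is stabilizing if $\mathcal M$ is invertible on $\mathbb C_+$. In that case $(s+1)\mathcal M^{-1}\in\mathcal H_c$, and we let $\Psi$ denote its first $n$ columns. Then
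$$\begin{bmatrix}x\\ \xi\end{bmatrix}=\frac{\Psi\,(Bv+D_1w)}{s+1},\qquad z=Uv+Tw,\qquad U=E+YB,\quad T=D_2+YD_1, \tag{8}$$
where $Y=[\,C+EL_0\ \ \ EL\,]\Psi/(s+1)$.

The first lemma is the approximation argument of [6, 7].

**Lemma 1.** *The closed-loop transfer matrix of a stabilizing controller (4) is a uniform limit of those of stabilizing compensators (7).*

*Proof.* Divide the first block column of $\mathcal D$ by $s+1$ and call the result $\widehat{\mathcal D}$. At infinity, $\widehat{\mathcal D}=\left[\begin{smallmatrix}I&-B\\0&I\end{smallmatrix}\right]+o(1)$, so its inverse is bounded on $\mathbb C_+$. Moreover,
$$T=D_2+\begin{bmatrix}C/(s+1)&E\end{bmatrix}\widehat{\mathcal D}^{-1}\begin{bmatrix}D_1\\0\end{bmatrix}.$$
Replace $[K_x/(s+1)\ \ K_u]$ by a nearby polynomial in $1/(s+1)$ without constant term. This preserves stability and changes $T$ arbitrarily little.

Realize the new $[K_x\ \ K_u]$ as $[L_0\ \ 0]+L(sI-F_0)^{-1}[G_1\ \ G_2]$ with $F_0$ Hurwitz. Taking $F=F_0+G_2L$ and $G=G_1+G_2L_0$ gives (7), with $\det\mathcal M=\det(sI-F_0)\det\mathcal D$. ∎

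**Lemma 2.** *For each $N\ge1$ there is a scalar function $\Phi_N$ such that $\sigma^j\Phi_N(\sigma)\in\mathcal K_1$ for $0\le j\le N$ and*
$$\Phi_N(\sigma)=\frac{1+\eta(\sigma)}{(\sigma+\beta)^N},\qquad \beta>0,\quad \|\eta\|_\infty\le\tfrac12,\quad \eta,\ \sigma\eta\in\mathcal K_1. \tag{9}$$
*In particular, $\Phi_N$ has no zeros in $\mathbb C_+$.*

*Proof.* Let $\pi(t)=t^{N-1}(1-t)^N/(N-1)!$ and $\beta=2\max_{[0,1]}|\pi^{(N)}|$. Define $\Phi_N(\sigma)=\int_0^1\pi(t)e^{-(\sigma+\beta)t}dt$. Integration by parts gives
$$(\sigma+\beta)^j\Phi_N(\sigma)=\delta_{jN}+\int_0^1\pi^{(j)}(t)e^{-(\sigma+\beta)t}dt,\qquad 0\le j\le N.$$
Let $\eta$ be the integral for $j=N$. The choice of $\beta$ gives $\|\eta\|_\infty\le\frac12$, and one more integration by parts gives $\sigma\eta\in\mathcal K_1$. ∎

The next proposition is the main tool.

**Proposition 1.** *Let (7) be stabilizing. Let a row $H\in\mathcal H_c$ and a vector $u_0\in\mathbb R^p$ be such that $b=HBu_0$ satisfies $\inf_{\mathbb C_+}\operatorname{Re}b>0$. Put*
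$$T^\lambda=T-\frac{Uu_0\,HD_1}{b+s/\lambda},\qquad\lambda>0. \tag{10}$$
*For all $h,\varepsilon>0$ there are $K^0\in\mathcal K_h$ and a row $S\in\mathcal K_h$ with the following property. For all large $\lambda$, the feedback $K^\lambda=K^0-\lambda u_0S$ is stabilizing and $\|T_{K^\lambda}-T^\lambda\|_\infty<\varepsilon$.*

*Proof.* **Step 1: a scalar surface.** Since $|b+s/\lambda|\ge\operatorname{Re}b$, the function $T^\lambda$ depends continuously on $(T,U,H)$, uniformly in $\lambda$. We may therefore perturb these data slightly.

The row $R=H[\Delta-BL_0\ \ \ -BL]/(s+1)$ lies in $\mathcal H_c$ and satisfies $R\Psi=H$. Approximate $R$ by a stable rational row, and adjoin the state of this filter to $\xi$. This changes neither stability nor $T$ and $U$. The filter output now has the form
$$y=c_0x+c_1\xi$$
with constant rows $c_0,c_1$, and we may take $N=\dim\xi\ge1$.

Next perturb $(F,c_1)$ so that the pair is observable and $F$ has no imaginary eigenvalue. Such pairs are dense, and $\Psi$ changes uniformly little because $(s+1)\mathcal M^{-1}$ is bounded. We may thus assume these two properties, together with $H=[c_0\ \ c_1]\Psi$. By (8),
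$$(s+1)y=H(Bv+D_1w). \tag{11}$$

**Step 2: the controller.** By observability, $W=\int_0^he^{-F^\top t}c_1^\top c_1e^{-Ft}dt\succ0$. Define
$$\Lambda(s)=\int_0^hW^{-1}e^{-F^\top t}c_1^\top e^{-st}dt,\qquad \rho(s)=\det(sI-F)\,h^N\Phi_N(hs),$$
$$\Sigma=c_0+c_1(sI-F)^{-1}G,\qquad K^0=L_0+L(sI-F)^{-1}G-L\Lambda\Sigma,\qquad S=\rho\Sigma .$$
The impulse response of $(I-\Lambda c_1)(sI-F)^{-1}$ is
$$\Big(I-W^{-1}\int_0^{\min(t,h)}e^{-F^\top\tau}c_1^\top c_1e^{-F\tau}d\tau\Big)e^{Ft},$$
which vanishes for $t\ge h$. Hence $K^0\in\mathcal K_h$. The row $\det(sI-F)\Sigma$ is a polynomial of degree at most $N$, so $S\in\mathcal K_h$ by Lemma 2.

**Step 3: stability.** The law $u=K^\lambda x$ is (7) with $v=-\Gamma y$, where $\Gamma=L\Lambda+\lambda\rho u_0$. Put
$$g_\lambda=s+1+HB\Gamma=g_0+\lambda\rho b .$$
Compute the determinant of $\mathcal M+\left[\begin{smallmatrix}B\Gamma\\0\end{smallmatrix}\right][c_0\ \ c_1]$ in two ways. The rank-one update formula gives $g_\lambda\det\mathcal M/(s+1)$, and the Schur complement gives $\det(sI-F)\det\Delta_{K^\lambda}$. Therefore
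$$\frac{g_\lambda}{\rho}=\frac{(s+1)\det\Delta_{K^\lambda}}{h^N\Phi_N(hs)\det\mathcal M}. \tag{12}$$
The right side is continuous on $\mathbb C_+$, even at unstable eigenvalues of $F$.

At infinity, $g_0=s+O(1)$, and $\rho=1+O(1/|s|)$ by (9). Hence $e=g_0/\rho-s$ is bounded on $\mathbb C_+$. For large $\lambda$, the function $g_\lambda/\rho=s+e+\lambda b$ therefore has positive real part on $\mathbb C_+$. By (12), $K^\lambda$ is stabilizing.

**Step 4: performance.** Equation (11) gives $g_\lambda y=HD_1w$, so
$$v=-\Big(u_0+\frac{L\Lambda}{\lambda\rho}\Big)\frac{HD_1w}{b+s/\lambda+e/\lambda}.$$
The function $1/\rho$ is bounded on $i\mathbb R$, since $F$ has no imaginary eigenvalue. Substituting into $z=Uv+Tw$ gives $T_{K^\lambda}=T^\lambda+O(1/\lambda)$ uniformly on $i\mathbb R$. ∎

**Remark 1.** The feedback $K^\lambda$ consists of a memoryless gain and one DD with an exponential-polynomial kernel. It thus has the KSD form [1, Eqs. (48)–(49)] once $h$ is inserted among the delays $r_i$. With input delays, the closed loop contains the composite integrals set aside in [1, Remark 12]. Here they are simply the product $BK^\lambda$.

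## 4. Dissipative State Feedback with Short Memory

### 4.1. General Supply Rates

**Theorem 1.** *Suppose that some $u_0\in\mathbb R^p$ satisfies one of the following conditions.*

*(a) There is a constant row $H$ with $HD_1=0$ and $\inf_{\mathbb C_+}\operatorname{Re}HB(s)u_0>0$.*

*(b) $B(s)u_0\equiv B_0u_0$, $E(s)u_0\equiv E_0u_0$, and*
$$\mathsf s(E_0u_0+D_2w,\,w)>0\quad\text{for every }w\in\mathbb R^q\text{ with }B_0u_0+D_1w=0. \tag{13}$$

*If some dynamic controller is stabilizing and strictly dissipative, then so is some $K\in\mathcal K_h$, for every $h>0$. Under (a), the closed-loop transfer matrix of every stabilizing dynamic controller is a uniform limit of matrices $T_K$ with $K\in\mathcal K_h$ stabilizing.*

*Proof.* See Appendix A. ∎

Condition (13) says that the disturbance cannot cancel the input $u_0$ without supplying energy. It holds vacuously if $B_0u_0\notin\operatorname{ran}D_1$. It involves neither $A(s)$ nor $C(s)$.

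**Corollary 1.** *Let the plant be stabilizable, and let $\inf_{\mathbb C_+}\operatorname{Re}HB(s)u_0>0$ for some constant $H$ and $u_0$. Then $\mathcal K_h$ contains a stabilizing feedback for every $h>0$. This applies in particular when $B\equiv B_0\ne0$.*

*Proof.* A stabilizable retarded system with undelayed input is exponentially stabilized by a bounded linear functional of its state [3]. Apply this to the plant extended by $\dot u=v$, which is again stabilizable. We obtain a stabilizing law $su=K_1x+K_2u$ with $K_1,K_2\in\mathcal H$. It has the form (4) with $K_x=K_1/(s+1)$ and $K_u=(I+K_2)/(s+1)$. Now use Theorem 1(a) with $D_1=0$. ∎

### 4.2. The Sharp Threshold for the $\mathcal L^2$ Gain

For the rest of Section 4, the input is undelayed and $B_0\ne0$. With the convention $\sup\emptyset=0$, define
$$\mu=\inf_{u\in\mathbb R^p:\ B_0u\ne0}\ \ \sup_{w\in\mathbb R^q:\ B_0u+D_1w=0}\frac{|E_0u+D_2w|}{|w|}. \tag{14}$$

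**Theorem 2.** *(i) For every $h>0$,*
$$\gamma_\star\le\gamma_h\le\max\{\gamma_\star,\mu\}. \tag{15}$$
*(ii) Fix $r>0$ and any $B_0\neq0,E_0,D_1,D_2$ with $\mu>\|D_2\|$. The plants*
$$\dot x=-x+B_0v+D_1w,\qquad z=E_0v+D_2w,\qquad v(t)=u(t)-\ell B_0^\top x(t-r) \tag{16}$$
*satisfy $\gamma_r=\gamma_\star=\|D_2\|$ for every $\ell>0$, whereas $\lim_{\ell\to\infty}\gamma_h=\mu$ for every $h\in(0,r)$.*

*Proof.* See Appendix B. ∎

Thus, for given $B_0,E_0,D_1,D_2$, a short window is lossless for all plants if and only if $\mu\le\|D_2\|$.

If $D_2=0$ and $\mu>0$, then (14) gives
$$B_0=D_1D_1^+B_0,\qquad \mu\,|D_1^+B_0u|\le|E_0u|\quad\text{for all }u\in\mathbb C^p. \tag{17}$$
We call the output **standard** if $D_2=0$ and $z=\operatorname{col}(C_1(s)x,E_1u)$ with $E_1$ constant.

**Corollary 2.** *We have $\gamma_h=\gamma_\star$ for all $h>0$ in each of the following cases:*

1. *$\operatorname{ran}B_0\not\subseteq\operatorname{ran}D_1$;*
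2. *$E_0u=0$ for some $u$ with $B_0u\ne0$;*
3. *the output is standard and the open loop is not exponentially stable.*

*Proof.* In the first two cases, $\mu\le\|D_2\|\le\gamma_\star$. In the third, suppose that a stabilizing dynamic controller has $\|T\|_\infty<\mu$. Let $X,V\in\mathcal H$ be its closed-loop maps from $\Delta x-B_0u$ to $x$ and $u$, so that $\Delta X=I+B_0V$. We have $\|E_1VD_1\|_\infty<\mu$, and (17) gives $\|D_1^+B_0VD_1\|_\infty<1$. Hence
$$\det(\Delta X)=\det(I+D_1^+B_0VD_1)\ne0\quad\text{on }\mathbb C_+ .$$
The open loop is then exponentially stable, a contradiction. Thus $\gamma_\star\ge\mu$, and (15) applies. ∎

### 4.3. Below the Threshold

**Definition 2.** A **stabilizing derivative law of order $k$** is a real $p\times n$ polynomial matrix $K(s)$ of degree at most $k$ with $\det\Delta_K\ne0$ on $\mathbb C_+$. For $k\ge1$ we also require the coefficient of $s^k$ in $sI_p-K(s)B_0$ to have positive determinant.

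Such a law is $u=K_0x+K_1\dot x+\dots+K_kx^{(k)}$. For $k=1$ the determinant condition reads $\det(I-K_1B_0)>0$. Let $\gamma_{PD}$ be the infimum of $\|T_K\|_\infty$ over these laws for $k=1$.

**Theorem 3.** *Let the output be standard with constant injective $C_1$ and $E_1$, and let $D_1$ be surjective. Then*
$$\lim_{h\downarrow0}\gamma_h=\min\big\{\gamma_{PD},\ \max\{\gamma_\star,\mu\}\big\}.$$

*Proof.* See Appendix C. ∎

## 5. A Variant Problem: The Least Feedback Gain

The controllers of Section 3 have high gain. We now determine how much gain a short window forces. For a stabilizing $K$, let
$$\mathcal N(K)=\|(s+1)\Delta_K^{-1}\|_\infty .$$
This is the $\mathcal L^2$ gain to $(x,\dot x)$ from a disturbance acting on all state equations.

**Theorem 4.** *Let the plant be stabilizable, with $B\equiv B_0$ injective. Then stabilizing derivative laws exist. Let $\kappa$ be their least order.*

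*(i) There are $M<\infty$ and stabilizing $K_h\in\mathcal K_h$, for $0<h\le1$, such that $\mathcal N(K_h)\le M$ and $\|K_h\|_{TV}\le Mh^{-\kappa}$.*

*(ii) Let $\kappa\ge1$. For every $M$ there is $c>0$ such that, for all $h>0$, every stabilizing $K\in\mathcal K_h$ with $\mathcal N(K)\le M$ satisfies $\|K\|_{TV}\ge ch^{-\kappa}$.*

*Proof.* See Appendix D. ∎

Part (i) is in the spirit of [9–11], but it requires no assumption on relative degrees. Part (ii) shows that no choice of kernel or of pointwise delays improves the exponent. In particular, fractional exponents never occur.

## 6. Examples

### 6.1. The Two Systems of Feng, Zheng, Wang and Xiao

In [1, Section 6.2] the input is undelayed, $B_0=[0\ \ 1]^\top$ and $D_1=[0.2\ \ 0.3]^\top$. By Corollary 2, $\gamma_h=\gamma_\star$ for every $h>0$. The gain $0.523$ reported there for a window of length $1.7$ can therefore be matched, to any accuracy, with any positive window.

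The system of [1, Section 6.1] has pointwise and distributed input delays. Take $u_0=1$ and $H=[-1.5\ \ 1]$. The data [1, Eq. (53)] give
$$HD_1=0,\qquad HB_0=1,\qquad HB_1=0.085,\qquad HB_2=0.05 .$$
They also give $|H\widetilde B(\tau)|\le0.15+0.085|\tau|$ on $[-1,0]$ and $|H\widetilde B(\tau)|\le0.2e+0.015$ on $[-1.7,-1]$. Hence, on $\mathbb C_+$,
$$\operatorname{Re}HB(s)\ge1-0.135-0.193-0.392>\tfrac14 .$$
By Theorem 1(a), again $\gamma_h=\gamma_\star$ for all $h>0$. Storing past inputs, as a predictor does, cannot lower the infimal gain of this plant.

### 6.2. The Motivating Example

For (1), Corollary 2 gives $\gamma_h=\gamma_\star$ for any output with $E\equiv E_0$. Nevertheless, the gain exponent can be arbitrarily large.

**Proposition 2.** *For (1), $\kappa\ge\max\{1,\sqrt a-1\}$.*

*Proof.* We use the differentiation argument of [13]. Let $f=e^s\pi+\varrho$ with real polynomials satisfying $\deg\varrho<\deg\pi$. We claim that if $f$ has no zeros with $\operatorname{Re}s>0$, then neither has $f'$.

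After an arbitrarily small shift, we may assume that $f\ne0$ on $\mathbb C_+$. Then $f(-s)/f(s)$ is bounded on $\mathbb C_+$ and unimodular on $i\mathbb R$, so $|f(-\bar s)|\le|f(s)|$ on $\mathbb C_+$. It follows that $\operatorname{Re}(f'/f)\ge0$ on $i\mathbb R$. Since $f'/f\to1$ at infinity, its real part is positive for $\operatorname{Re}s>0$. This proves the claim.

Let $K$ be a stabilizing derivative law of order $k$, and write $[P_1\ \ P_2]=[0\ \ s]-K$. Then $e^s\det\Delta_K=e^s\pi+P_1$, where $\pi=(s-a)P_2$ has degree $m=\max\{k,1\}+1$. After $k+1$ differentiations, the claim shows that $g=(1+d/ds)^{k+1}\pi$ has no zeros with $\operatorname{Re}s>0$. Inverting the differential operator gives
$$0=\pi(a)=\sum_{j=0}^m(-1)^j\binom{k+j}{j}g^{(j)}(a).$$
By the Gauss–Lucas theorem, $0<g^{(j)}(a)/g^{(j-1)}(a)\le m/a$ for $1\le j\le m$. If $a>(k+1)m$, the terms alternate and strictly decrease in modulus, so their sum is nonzero. Hence $a\le(k+1)m$. This excludes $k=0$ and gives $a\le(k+1)^2$. ∎

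## 7. Conclusion and Remarks

For the plants of [1] with undelayed input and $B_0\neq0$, the length of the controller window is irrelevant at every performance level above $\mu$, provided that the length is positive. Below $\mu$, the whole delay interval can be necessary. A shorter window is paid for in gain, at the rate given by Theorem 4.

These are existence results for noise-free state measurements, and we do not claim that a prescribed KSD basis certifies the controllers. Two quantities remain undetermined: $\gamma_h$ for a fixed $h\in(0,r)$ when $\gamma_\star<\mu$, and the gain exponent at a prescribed near-optimal performance level.

## Appendix A. Proof of Theorem 1

Condition (6) persists under small uniform perturbations of $T$. By Lemma 1, we may start from a stabilizing compensator (7). Under (a), formula (10) gives $T^\lambda=T$, and both assertions follow from Proposition 1.

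Assume (b). If $B_0u_0\notin\operatorname{ran}D_1$, then (a) holds. Otherwise the affine set in (13) is nonempty. Letting $\omega\to\infty$ in (6) gives $\mathsf s(D_2w,w)\ge\epsilon|w|^2$. Hence the left side of (13) has a minimizer $w_0$ on that set. Put
$$z_0=E_0u_0+D_2w_0,\qquad e_0=(z_0,w_0).$$
Then $\mathsf s(e_0)>0$, and minimality gives $\langle(D_2w,w),e_0\rangle=0$ for $w\in\ker D_1$. Since $B_0u_0+D_1w_0=0$, equation (8) gives
$$Uu_0+Tw_0=z_0. \tag{A.1}$$

**Choice of the surface.** Define a row $\phi\in\mathcal H_c$ by
$$\phi(s)w=\langle(T(s)w,w),e_0\rangle .$$
On $\ker D_1$ we have $T=D_2$, so $\phi$ vanishes there. Thus $H=-\phi D_1^+$ satisfies $HD_1=-\phi$, and $b=HB_0u_0=\phi w_0$. On $i\mathbb R$,
$$2\operatorname{Re}b=\mathsf s(Tw_0,w_0)+\mathsf s(e_0)-\mathsf s(Tw_0-z_0,0)\ge\mathsf s(e_0).$$
By the minimum principle, this bound holds on $\mathbb C_+$. So Proposition 1 applies.

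**Dissipativity.** Fix $s=i\omega$ and $w\in\mathbb C^q$. Set
$$t=\frac{\phi w}{b+i\omega/\lambda},\qquad w'=w-tw_0,\qquad g=(Tw',w').$$
By (10) and (A.1), $(T^\lambda w,w)=g+te_0$. Moreover,
$$\langle g,e_0\rangle=\phi w-tb=(i\omega/\lambda)\,t,$$
so $\operatorname{Re}\langle g,te_0\rangle=0$. Consequently,
$$\mathsf s(T^\lambda w,w)=\mathsf s(g)+|t|^2\mathsf s(e_0)\ge\epsilon|w'|^2+|t|^2\mathsf s(e_0)\ge\Big(\frac1\epsilon+\frac{|w_0|^2}{\mathsf s(e_0)}\Big)^{-1}|w|^2,$$
where the last step is the Cauchy–Schwarz inequality. This margin is independent of $\lambda$, and $T^\lambda$ is bounded uniformly in $\lambda$. Proposition 1 with small $\varepsilon$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

(i) Let $\gamma>\max\{\gamma_\star,\mu\}$ and $\mathsf s=\gamma^2|w|^2-|z|^2$. Condition (b) of Theorem 1 holds because $\gamma>\mu$. A strictly dissipative dynamic controller exists because $\gamma>\gamma_\star$. Hence $\gamma_h<\gamma$.

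(ii) The feedback $u=\ell B_0^\top x(t-r)$ is stabilizing and gives $T=D_2$. So $\gamma_r=\gamma_\star=\|D_2\|$, and $\gamma_h\le\mu$ by (i). Fix $h\in(0,r)$ and $\gamma\in(\|D_2\|,\mu)$. It suffices to show that a stabilizing $K\in\mathcal K_h$ with $\|T_K\|_\infty\le\gamma$ can exist only for bounded $\ell$.

Since $\mu>0$, we have $\operatorname{ran}B_0\subseteq\operatorname{ran}D_1$. For $v\in\mathbb R^p$ and $y\in\operatorname{ran}D_1$, define
$$Q(v,y)=\min\big\{\gamma^2|w|^2-|E_0v+D_2w|^2:\ D_1w=y-B_0v\big\}.$$
Because $\gamma>\|D_2\|$, the minimum exists and is a real quadratic form in $(B_0v,E_0v,y)$. Its Hermitian extension is the minimum over complex $w$.

If $B_0v\ne0$, then $Q(v,0)<0$ because $\gamma<\mu$. If $B_0v=0$, then $Q(v,0)\le-|E_0v|^2$. Thus $Q(\cdot,0)$ is negative definite as a form in $(B_0v,E_0v)$. It follows that there is $M$, independent of $\ell$ and $K$, such that for complex vectors
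$$Q(v,y)\ge0\ \Longrightarrow\ |B_0v|\le M|y|. \tag{B.1}$$

Fix a real unit vector $y\in\operatorname{ran}B_0$. At $s=i\omega$, put $x=y/(s+1)$ and $v=(K(s)-\ell B_0^\top e^{-sr})x$. Every $w$ with $D_1w=y-B_0v$ satisfies $\Delta_Kx=D_1w$, and hence $T_Kw=E_0v+D_2w$. Therefore $Q(v,y)\ge0$, and (B.1) gives
$$\big|\,y^\top B_0K(i\omega)y-\ell\,|B_0^\top y|^2e^{-i\omega r}\big|\le M|1+i\omega| .$$
The expression on the left is the Fourier transform of a measure on $[0,h]$ minus an atom at $r$. Pair it with a smooth function $\varphi$ that has compact support in $(h,\infty)$ and $\varphi(r)=1$. This yields
$$\ell\,|B_0^\top y|^2\le\frac M{2\pi}\int_{\mathbb R}|1+i\omega|\,|\widehat\varphi(\omega)|\,d\omega .$$
Since $B_0^\top y\ne0$, the parameter $\ell$ is bounded. ∎

## Appendix C. Proof of Theorem 3

Write $\gamma_{0+}=\lim_{h\downarrow0}\gamma_h$. Part I shows that $\gamma_{0+}\le\gamma_{PD}$, and Part II shows that equality holds if $\gamma_{0+}<\mu$. If $\gamma_{0+}\ge\mu$, then $\gamma_{0+}=\max\{\gamma_\star,\mu\}$ by (15). The formula follows in both cases.

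### Part I

Let $K=K_0+sK_1$ be a stabilizing derivative law of order one, with $\gamma=\|T_K\|_\infty$. Put $V=K_1(I-B_0K_1)^{-1}$, so that $I+B_0V=(I-B_0K_1)^{-1}$. Letting $s\to\infty$ gives $\|E_1VD_1\|\le\gamma$.

*Suppose $\gamma\ge\mu$.* The matrix $\bar K=K-V\Delta_K$ lies in $\mathcal H$. It is stabilizing because $\Delta_{\bar K}=(I+B_0V)\Delta_K$. With $\theta=\lambda/(s+\lambda)$, the controller
$$u=\bar Kx+\theta V(\Delta x-B_0u)$$
has the form (4). A row operation reduces its matrix (5) to that of $\bar K$, so it is stabilizing. Its closed-loop transfer matrix is $\theta T_K+(1-\theta)T_{\bar K}$. The second term tends uniformly to zero as $\lambda\to\infty$, since $T_{\bar K}(\infty)=0$. Hence $\gamma_\star\le\gamma$, and (15) gives $\gamma_{0+}\le\gamma$.

*Suppose $\gamma<\mu$.* By (17), $|E_1VB_0u|\le(\gamma/\mu)|E_1u|$. Thus all eigenvalues of $N=I+VB_0$ have positive real part. The stable function $J(\sigma)=(\sigma I+N)^{-1}V$ satisfies
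$$J(0)=K_1,\qquad (I-B_0J)^{-1}=I+\frac{B_0V}{1+\sigma},\qquad J(I-B_0J)^{-1}=\frac V{1+\sigma}.$$
The truncation $J_\tau(\sigma)=(I-e^{-N\tau})^{-1}\int_0^\tau e^{-(\sigma I+N)t}V\,dt$ has $J_\tau(0)=K_1$ and tends uniformly to $J$ as $\tau\to\infty$. Given $\varepsilon>0$, fix $\tau$ such that $(I-B_0J_\tau)^{-1}\in\mathcal H$ and
$$\|E_1J_\tau(I-B_0J_\tau)^{-1}D_1\|_\infty\le\gamma+\varepsilon .$$
Let $K^\delta=K_0+sJ_\tau(\delta s)\in\mathcal K_{\delta\tau}$. Then $\Delta_{K^\delta}=s(I-B_0J_\tau(\delta s))+O(1)$, uniformly in $\delta$. So outside a fixed half-disc, $\Delta_{K^\delta}$ is invertible and $\|T_{K^\delta}(s)\|\le\gamma+2\varepsilon$. On that half-disc, $K^\delta\to K$ uniformly as $\delta\downarrow0$. Hence $\gamma_{0+}\le\gamma$.

### Part II

Let $\gamma_{0+}<\gamma<\mu$, and choose stabilizing $K_h\in\mathcal K_h$ with $\|T_{K_h}\|_\infty\le\gamma$. For any $x$, put $u=K_h(s)x$ and $w=D_1^+(\Delta x-B_0u)$. By (17),
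$$|E_1u|\le\gamma|w|\le\gamma|D_1^+\Delta x|+(\gamma/\mu)|E_1u| .$$
Thus $\|K_h(s)\|\le M|1+s|$ on $\mathbb C_+$, with $M$ independent of $h$.

The function $e^{hs}K_h(s)/(1-s)$ is bounded in the left half-plane, so its norm there is at most $M$. Hence $\|K_h(s)\|\le M(1+|s|)e^{h|s|}$ on $\mathbb C$. By the theorems of Montel and Liouville, along a sequence $h\downarrow0$ the $K_h$ converge locally uniformly to some $K=K_0+sK_1$.

The rank assumptions give uniform bounds on $\Delta_{K_h}^{-1}$ and $K_h\Delta_{K_h}^{-1}$, and hence on
$$s\Delta_{K_h}^{-1}=I+(A+B_0K_h)\Delta_{K_h}^{-1}.$$
In the limit, $\sigma_{\min}(\Delta_K(s))\ge c|s+1|$ on $\mathbb C_+$ for some $c>0$. In particular, $I-B_0K_1$ is invertible. Each $\det\Delta_{K_h}$ is positive on $[0,\infty)$, and therefore so is $\det\Delta_K$. This gives $\det(I-K_1B_0)>0$. So $K$ is a stabilizing derivative law with $\|T_K\|_\infty\le\gamma$, and $\gamma_{PD}\le\gamma$. ∎

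## Appendix D. Proof of Theorem 4

A change of coordinates affects only the constants. So let $B_0=\operatorname{col}(0,I_p)$, $H=[0\ \ I_p]$ and $\alpha=\|A\|_\infty$. For a feedback $K$, write $sH-K=[P_1\ \ P_2]$ and $Z=(sI-B_0K)^{-1}$. Then
$$Z^{-1}=\begin{bmatrix}sI&0\\P_1&P_2\end{bmatrix},\qquad sZ=\begin{bmatrix}I&0\\-P_2^{-1}P_1&sP_2^{-1}\end{bmatrix},\qquad \Delta_K=Z^{-1}(I-ZA). \tag{D.1}$$
At any nonzero point of $\mathbb C_+$, the last identity gives
$$\|sZ\|\le M'\ \text{ and }\ |s|\ge2\alpha M'\quad\Longrightarrow\quad\|s\Delta_K^{-1}\|\le2M'. \tag{D.2}$$

### Part I: Existence

By Corollary 1 there is a stabilizing $K\in\mathcal K_1$. Approximate $H\Delta_K/(s+1)$ by a polynomial $R$ in $1/(s+1)$ such that $R(\infty)=H$ and
$$\|(s+1)R\Delta_K^{-1}B_0-I\|_\infty\le\tfrac12 .$$
Take $k\ge\max\{2,\deg R\}$ and $K'=-\lambda(s+1)^kR$. Then
$$\det\Delta_{K'}=\det\Delta_K\cdot\det\big(I+K\Delta_K^{-1}B_0+\lambda(s+1)^kR\Delta_K^{-1}B_0\big).$$
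On $\mathbb C_+$, the last summand has least singular value at least $\lambda/2$, and the other two are bounded. The coefficient of $s^k$ in $sI-K'B_0$ is $\lambda I$. So $K'$ is a stabilizing derivative law for large $\lambda$.

### Part II: Upper Bound

The case $\kappa=0$ is trivial. Let $K$ be a stabilizing derivative law of order $k=\kappa\ge1$, and let $L$ be the coefficient of $s^k$ in $P_2$. The real matrices with positive determinant form a connected group. Hence $L=(I+X_1)\cdots(I+X_m)$ for some real $X_j$ with $\|X_j\|\le\frac12$. Put $\psi(\sigma)=(1-e^{-\sigma})/\sigma$ and
$$\Gamma(\sigma)=\prod_{j=1}^m\big(I+\psi(\sigma/m)X_j\big)\,L^{-1},\qquad G_h(s)=\Big(\frac1{\Phi_k(0)}+h^ks\Big)\Phi_k(hs)\,\Gamma(hs),$$
$$K^h=sH-G_h\,[\,\psi(hs)P_1\ \ \ P_2\,].$$
Since $\Gamma(0)=I$ and $\psi(0)=1$, we have $K^h\to K$ locally uniformly as $h\downarrow0$.

**Stability.** By (9), $\|G_h^{-1}\|\le M'(1+h|s|)^k/(1+h^k|s|)$ on $\mathbb C_+$, with $M'$ independent of $h$. At infinity, $P_2^{-1}=O(|s|^{-k})$ and $P_2^{-1}P_1=O(1)$. For $|s|\ge1$,
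$$|s|^{1-k}\frac{(1+h|s|)^k}{1+h^k|s|}\le2^k\,\frac{|s|^{1-k}+h^k|s|}{1+h^k|s|}\le2^k .$$
By (D.1) and (D.2), $s\Delta_{K^h}^{-1}$ is therefore bounded outside a fixed half-disc, uniformly in $h$. On that half-disc, $\Delta_{K^h}\to\Delta_K$ uniformly. So for small $h$, the feedback $K^h$ is stabilizing and $\mathcal N(K^h)$ is uniformly bounded.

**Memory and gain.** The norm $\|\cdot\|_{TV}$ is submultiplicative and invariant under $s\mapsto hs$. Hence $\|s^j\Phi_k(hs)\|_{TV}=O(h^{-j})$ for $j\le k$, and $\|s\psi(hs)\|_{TV}=O(h^{-1})$. Expand $P_1$ and $P_2$ in monomials. All resulting terms of $K^h$ lie in $\mathcal K_{3h}$ and have norm $O(h^{-k})$, except possibly for the pair
$$sI-h^ks^{k+1}\Phi_k(hs)\Gamma(hs)L=h^{-1}\sigma\big(I-\sigma^k\Phi_k(\sigma)\Gamma(\sigma)L\big),\qquad\sigma=hs .$$
Both $\sigma(\sigma^k\Phi_k-1)$ and $\sigma(\Gamma L-I)$ lie in $\mathcal K_1$. So this pair lies in $\mathcal K_{2h}$ and has norm $O(h^{-1})$. Taking $K_h=K^{\delta h}$ with a fixed small $\delta\le\frac13$ proves (i).

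### Part III: Lower Bound

Suppose that (ii) fails. Then there are stabilizing $K^j\in\mathcal K_{h_j}$ with $\mathcal N(K^j)\le M$ and $h_j^\kappa\|K^j\|_{TV}\to0$. We construct a stabilizing derivative law of order $k=\kappa-1$, which is a contradiction.

Let $\widehat K^j$ be the Taylor polynomial of $K^j$ of degree $k$ at $0$. On $\mathbb C_+$,
$$\|K^j(s)-\widehat K^j(s)\|\le h_j^\kappa\|K^j\|_{TV}|s|^\kappa .$$
Hence, on each bounded subset of $\mathbb C_+$ and for large $j$,
$$\|(s+1)\Delta_{\widehat K^j}^{-1}\|\le2M,\qquad \det\Delta_{\widehat K^j}(0)=\det\Delta_{K^j}(0)>0. \tag{D.3}$$
The closed loop with $\widehat K^j$ may still have unstable roots of large modulus. We remove them without raising the degree.

**Step 1: a wide annulus.** Let $Z_j=(sI-B_0\widehat K^j)^{-1}=(\Delta_{\widehat K^j}+A)^{-1}$. By (D.3), $\|sZ_j\|\le4M$ for large $j$ on each bounded subset of $\mathbb C_+\cap\{|s|\ge4\alpha M\}$.

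Write $sZ_j=N_j/m_j$, where $m_j$ is $\det Z_j^{-1}$ scaled to have a unit coefficient vector. The polynomials $N_j$ and $m_j$ have bounded degree, and they are uniformly bounded on some disc. Along a subsequence, $N_j\to N$ and $m_j\to m\ne0$.

The rational matrix $N/m$ is bounded as $s\to+\infty$, so it is proper. Choose $\Omega>0$ such that $m\neq0$ for $|s|\ge\Omega$. On this set, $N/m$ is bounded and the convergence is locally uniform. Hence there are $M_1$ and $\omega_j\to\infty$ such that, for large $j$,
$$\|sZ_j(s)\|\le M_1\quad\text{for all }s\in\mathbb C\text{ with }\Omega\le|s|\le6\omega_j. \tag{D.4}$$

We now drop the index $j$. We shall find a real polynomial $K'$ of degree at most $k$, with $Z'=(sI-B_0K')^{-1}$, that has the following properties.

- **(P1)** $sZ'$ is bounded on $\mathbb C_+\cap\{|s|\ge2\Omega\}$, uniformly in $j$.
- **(P2)** On each bounded subset of $\mathbb C_+$, $\det\Delta_{K'}\ne0$ for large $j$.

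By (D.2), these imply that $\det\Delta_{K'}\ne0$ on all of $\mathbb C_+$ for large $j$.

**Step 2: the case $k=0$.** Let $\Pi$ be the spectral projector of $B_0\widehat K$ for the eigenvalues of modulus greater than $6\omega$. It is real, and $\operatorname{ran}\Pi\subseteq\operatorname{ran}B_0$. So we can define $K'$ by
$$B_0K'=B_0\widehat K(I-\Pi)-\omega\Pi,\qquad\text{which gives}\qquad Z'=Z(I-\Pi)+\frac{\Pi}{s+\omega}.$$
The functions $Z(I-\Pi)$ and $Z\Pi$ are the parts of the Laurent series of $Z$ on the annulus with negative and with nonnegative powers, respectively. Cauchy's estimates and (D.4) give $\|I-\Pi\|\le M_1$ and
$$\|sZ(I-\Pi)\|\le2M_1\quad(|s|\ge2\Omega),\qquad \|Z\Pi\|\le\frac{M_1}{6\omega-|s|}\quad(|s|<6\omega).$$
This proves (P1), and shows that $Z'-Z\to0$ locally uniformly. Property (P2) follows from (D.3) and the identity
$$\det\Delta_{K'}=\frac{\det(sI-B_0K')}{\det(sI-B_0\widehat K)}\;\det\Delta_{\widehat K}\;\det\!\big(I-(I+\Delta_{\widehat K}^{-1}A)(Z'-Z)A\big),$$
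because the first factor has no zeros or poles in $|s|<\omega$ after cancellation. Thus $K'$ is a stabilizing law of order $0$.

**Step 3: the case $k\ge1$.** Let $P_1,P_2$ correspond to $\widehat K$. By (D.1) and (D.4), $F=P_2^{-1}P_1$ is bounded by $M_1$ on the annulus. Split its Laurent series as $F=F_-+F_+$, where $F_+$ contains the positive powers. By Cauchy's estimates, $\|F_-\|\le2M_1$ for $|s|\ge2\Omega$, and $F_+\to0$ locally uniformly.

*Moving the distant zeros.* Let $\zeta=\omega/(s+2\omega)$. Then $Q(\zeta)=\zeta^kP_2(s)$ is a real polynomial in $\zeta$ of degree at most $k$, with $\det Q\not\equiv0$. Suppose that $\xi^*Q(\zeta_1)=0$ for a unit vector $\xi$ and some $|\zeta_1|\le\frac14$. Form the Blaschke–Potapov factor
$$\Theta_1=I-\xi\xi^*+\frac{\zeta-\zeta_1}{1-\bar\zeta_1\zeta}\,\xi\xi^* .$$
Then $\Theta_1^{-1}Q$ is again a polynomial of degree at most $k$, and its determinant has one zero fewer in $|\zeta|\le\frac14$.

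After at most $pk$ steps we obtain $Q=\Theta Q'$, where $Q'$ is a polynomial of degree at most $k$ that is invertible on $|\zeta|\le\frac14$. The product $\Theta$ is contractive on the unit disc and unitary on its boundary, and $\|\Theta(\frac12)^{-1}\|\le5^{pk}$. Set
$$\Xi(s)=\Theta(\tfrac12)\,\Theta(\zeta)^{-1}.$$
This function is analytic for $|s|<2\omega$, because $|\zeta|>\frac14$ there. It tends to $I$ locally uniformly, because $\zeta\to\frac12$ and the factors are uniformly bounded near $\frac12$.

The function $\Xi$ is also real. To see this, let $\#$ denote conjugation of coefficients. Since $Q$ is real, $(\Theta^\#)^{-1}\Theta=Q'^\#Q'^{-1}$. The two expressions show that this matrix and its inverse are analytic on the closed unit disc. It is unitary on the boundary, so it is constant. Hence $\Xi^\#=\Xi$.

*The new law.* Put
$$P_2'=\Xi P_2=\Theta(\tfrac12)\,\zeta^{-k}Q'(\zeta),\qquad P_1'=P_2'F_-=\Xi\,(P_1-P_2F_+).$$
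The matrix $P_2'$ is a real polynomial in $s$ of degree $k$, and its leading coefficient $L'=\omega^{-k}\Theta(\frac12)Q'(0)$ is invertible. The first expression for $P_1'$ is analytic for $|s|>\Omega$ and is $O(|s|^k)$. The second is analytic for $|s|<2\omega$. So $P_1'$ is a real polynomial of degree at most $k$. Define $K'=sH-[P_1'\ \ P_2']$.

*Proof of (P1).* We have $P_2'^{-1}P_1'=F_-$ and
$$sP_2'^{-1}=sP_2^{-1}\,\Theta(\zeta)\Theta(\tfrac12)^{-1}=s\zeta^kQ'(\zeta)^{-1}\Theta(\tfrac12)^{-1}.$$
The middle expression is bounded by $5^{pk}M_1$ on the part of the annulus where $|\zeta|\le1$. That part contains the circle $|s|=6\omega$ and all points of the annulus in $\mathbb C_+$. For $|s|\ge6\omega$ we have $|\zeta|\le\frac14$, so the last expression is analytic there, including at infinity. The maximum principle extends the bound to this region, and (D.1) gives (P1).

*Proof of (P2).* By construction,
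$$sI-B_0K'=\begin{bmatrix}I&0\\0&\Xi\end{bmatrix}(sI-B_0\widehat K)\begin{bmatrix}I&0\\-F_+&I\end{bmatrix}=:\Xi_1(sI-B_0\widehat K)\Xi_2,$$
where $\Xi_1,\Xi_2\to I$ locally uniformly. Therefore
$$\Delta_{K'}=\Xi_1\big(\Delta_{\widehat K}+A-\Xi_1^{-1}A\,\Xi_2^{-1}\big)\Xi_2 .$$
Together with (D.3), this gives (P2) and $\det\Delta_{K'}(0)>0$ for large $j$.

Finally, $\det\Delta_{K'}$ has no zero on $[0,\infty)$, and by (D.1) it is asymptotic to $s^{n-p+pk}\det L'$ as $s\to+\infty$. Hence $\det L'>0$. So $K'$ is a stabilizing derivative law of order $\kappa-1$, contradicting the definition of $\kappa$. ∎
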